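# Asymptotically Sharp Memory Bounds for Moving-Average PI Regulation of a Reaction-Diffusion Equation with Delayed Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any known constant input delay $D$, the left Neumann trace of a one-dimensional reaction-diffusion equation can be regulated from the right end by a Proportional Integral (PI) controller built on a predictor. Such a controller is recursive: it feeds back its own values over the last $D$ units of time. This paper studies the memory that is needed once the recursion is removed. We consider the linear time-invariant laws that compute the input from the state and the integrated tracking error over a past window of length $h$, with no other controller dynamics. For every bounded reaction coefficient, every delay and every prescribed decay rate, the infimum $h^*$ of the feasible lengths satisfies $\mu\le D+h^*\le\mu+\pi D$. Here $-\mu$ is the bottom of the spectrum of an explicit operator on $L^2(0,D)$ built from the heat trace. If the first eigenvalue $\lambda_1$ is positive, the shortest stabilizing window is therefore asymptotic to $e^{\lambda_1D}/(2\lambda_1)$ as $D\to+\infty$. Measuring the state does not shorten the window: every length above $h^*$ is achieved by a moving average of the integrated error alone, with exponential Input-to-State Stability (ISS) and tracking estimates. The lower bound comes from a positivity property of the closed-loop spectrum. The upper bound is an existence result, obtained by placing infinitely many poles with a fixed point argument.

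**Index Terms.** 1-D reaction-diffusion equation, PI regulation, input delay, finite memory, fundamental limitations.

## I. Introduction

### A. State of the art

Predictor feedback is the standard remedy for a long input delay. For unstable reaction-diffusion equations, it was obtained by backstepping in [1], and in [2] by applying the Artstein transformation [3] to the unstable modes. Lhachemi, Prieur and Trélat [4] added an integral action to the latter design and regulated a Neumann trace, for any delay, using the full state. Related output feedback designs rely on observers [5], [6] or on finite-dimensional dynamic compensators [7], [8].

All these controllers have internal dynamics other than an error integrator. In [4], the derivative of the input solves an integral equation involving its own past, and the quadrature of such equations may destroy stability [9]. Inverting the Artstein transformation [2], [10] removes the recursion and expresses the input through past states. We ask how far back these states must go when the whole law may be redesigned.

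The closest results concern prescribed controller structures. A first-order plant with pole $\lambda>0$ and delay $D$ admits a stabilizing PID controller exactly when $\lambda D<2$ [11]. Critical delays for plants with real poles are obtained in [12], and necessary conditions for controllers with several point delays in [13]. Limitations of discrete-time laws built from finitely many past states are derived in [14]. It is also known that the order of a stable compensator cannot be bounded in terms of the order of the plant [15]. To our knowledge, the growth of the shortest window with the delay has not been determined, even for a scalar plant.

### B. Investigated control problem

Given $L,D>0$ and a real $c\in L^\infty(0,L)$, we study the augmented system of [4]:

$$
\begin{aligned}
&y_t=y_{xx}+c(x)y+d(t,x), && \dot z(t)=y_x(t,0)-r(t),\\
&y(t,0)=0,\quad y(t,L)=u(t-D), && y(0,\cdot)=y_0,\quad z(0)=z_0 .
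\end{aligned}\tag{1}
$$

Here $y_0\in H^1_0(0,L)$, and the reference $r:\mathbb R_+\to\mathbb R$ and the disturbance $d:\mathbb R_+\to L^2(0,L)$ are continuous. We set $u$, $y$ and $z$ to zero at negative times. Our controllers are the moving averages

$$
u(t)=\int_0^h k(\theta)\,z(t-\theta)\,d\theta,\qquad k\in C_c^\infty(0,h).\tag{2}
$$

For $t\ge h$, this reads $u(t)=k_Iz(t)+\int_0^hk_P(\theta)\dot z(t-\theta)\,d\theta$, with $k_I=\int_0^hk$ and $k_P(\theta)=-\int_\theta^hk$. It is thus a PI law whose proportional action is spread over a window. It uses neither a predictor nor an observer.

The operator $\mathcal A=\partial_{xx}+c$, with domain $H^2\cap H^1_0$, has simple eigenvalues $\lambda_1>\lambda_2>\cdots$ satisfying $\lambda_j=-\pi^2j^2/L^2+O(1)$. We put $\lambda_0=0$ for the integrator and define

$$
\vartheta(t)=\sum_{j\ge0}e^{\lambda_j|t|}=1+\operatorname{Tr}e^{|t|\mathcal A}.\tag{3}
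$$

This function is locally integrable. For a decay rate $\kappa\ge0$, let

$$
\mu(D,\kappa)=\sup_{\|f\|_{L^2(0,D)}=1}\ -\int_0^D\!\!\int_0^De^{\kappa|t-\tau|}\vartheta(t-\tau)f(t)f(\tau)\,dt\,d\tau ,\tag{4}
$$

where $f$ is real. The underlying operator is compact, so $\mu\ge0$.

We prove that a law (2) with decay rate $\kappa$ exists whenever $D+h>\mu+\pi D$. It then satisfies fading-memory estimates of the kind proved in [4]. Conversely, when $D+h<\mu$, no linear time-invariant law on the same window has this rate, even if it reads the whole state. For an unstable plant, $\mu$ is exponential in $D$, so the gap between the bounds is logarithmic in the window length.

The lower bound is modelled on the use of positivity in the explicit formulas of number theory [16]. The upper bound adapts to the real line the topological approach to equal-weight quadrature of Kane [17]; see also [18].

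Section II reduces the design to a problem on entire functions, and Section III describes the deviations from equilibrium. The memory bounds are proved in Section IV and the tracking estimates in Section V. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. Control design strategy

We write $\|\cdot\|$ for the $L^2$ norm and $\langle f,g\rangle=\int_0^Lfg$, extended bilinearly. The Laplace and Fourier transforms are $\hat f(s)=\int_0^\infty e^{-st}f(t)\,dt$ and $\mathcal Ff(\omega)=\int_{\mathbb R}e^{-i\omega t}f(t)\,dt$. The *closed* half-plane $\operatorname{Re}s\ge0$ is denoted by $\mathbb C_+$. Constants $C$ may change from line to line.

An entire function is *real* if it is real on $\mathbb R$. A function has *type zero* if it is $O(e^{\varepsilon|s|})$ for every $\varepsilon>0$. We use the Phragmén–Lindelöf principle in the following form [19]: a holomorphic function of type zero in a closed half-plane is bounded by its supremum on the boundary.

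### A. Feedback laws with finite memory

The lower bound will cover all laws

$$
u(t)=\int_{[0,h]}\Big(\langle K(\theta),y(t-\theta)\rangle+k(\theta)z(t-\theta)\Big)\,dm(\theta),\tag{5}
$$

where $m$ is a finite positive measure, and $K:[0,h]\to L^2(0,L)$ and $k:[0,h]\to\mathbb R$ are bounded Borel functions. This class contains (2), as well as state feedbacks with any number of point delays in $[0,h]$. The size of the gains is not restricted.

On each successive interval of length $D$, the boundary value in (1) is a known bounded function. The closed-loop system therefore has a unique weak solution $y\in C(\mathbb R_+;L^2)$. The primitive $Y(t)=\int_0^ty$ belongs to $H^2$, and the equation for $z$ means $z(t)=z_0+Y_x(t,0)-\int_0^tr$.

**Definition 1.** A law *achieves the rate* $\kappa\ge0$ if, for $r=0$ and $d=0$, every solution satisfies $\|y(t)\|+|z(t)|=O(e^{-\kappa't})$ for some $\kappa'>\kappa$. We denote by $h^*(D,\kappa)$ the infimum of the lengths $h\ge0$ for which some law (5) achieves the rate $\kappa$.

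The case $\kappa=0$ is exponential stabilization.

### B. Characteristic function

Let $\phi(\cdot,s)$ solve $\phi''+c\phi=s\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. It is entire in $s$ and bounded by $Ce^{L\sqrt{|s|}}$. The function $\Phi(s)=\phi(L,s)$ has exactly the simple zeros $\lambda_j$, $j\ge1$.

Fix $\kappa\ge0$, and set $a(s)=(s-\kappa)\Phi(s-\kappa)$ and $p_j=\lambda_j+\kappa$ for $j\ge0$. Whenever $p_{N+1}<0$, Hadamard's theorem gives a real $\gamma_N\ne0$ such that

$$
a(s)=\gamma_N\,a_N(s)\prod_{j>N}\Big(1+\frac{s}{|p_j|}\Big),\qquad a_N(s)=\prod_{j=0}^N(s-p_j).\tag{6}
$$

In what follows, $P$ denotes either a real translate of $a$ or a nonconstant monic real polynomial. In both cases $P$ has type zero, and $|P(s)|\to\infty$ as $|s|\to\infty$ in $\mathbb C_+$.

Let $\vartheta_P(t)=\sum_pe^{p|t|}$, summed over the zeros of $P$ with multiplicity. Define $\mu[P]$ as in (4), with the kernel $\vartheta_P(t-\tau)$. Then $\mu[a]=\mu(D,\kappa)$, and Young's inequality yields

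$$
\big|\mu[P_1]-\mu[P_2]\big|\le2\int_0^D|\vartheta_{P_1}-\vartheta_{P_2}|\,dt.\tag{7}
$$

**Definition 2.** Let $H\ge D$. A real entire function $G$ is *$(P,H)$-admissible* if:

- (A1) $e^{Hs}G(s)$ has type zero in $\operatorname{Re}s\le0$;
- (A2) $e^{Ds}G(s)/P(s)\to0$ as $|s|\to\infty$ in $\mathbb C_+$;
- (A3) $P-G$ has no zero in $\mathbb C_+$.

**Lemma 1.** *If a law (5) achieves the rate $\kappa$, then an $(a,D+h)$-admissible function exists.*

**Proof.** Put $\Delta(s)=s\Phi(s)-e^{-Ds}\psi(s)$, where

$$
\psi(s)=\int_{[0,h]}e^{-s\theta}\big(s\langle K(\theta),\phi(\cdot,s)\rangle+k(\theta)\big)\,dm(\theta).
$$

We take $G(s)=e^{-D(s-\kappa)}\psi(s-\kappa)$. The bound on $\phi$ gives (A1). Next,

$$
\frac{\phi(\cdot,s)}{\Phi(s)}=\frac xL+(s-\mathcal A)^{-1}\Big((c-s)\frac xL\Big).
$$

As $|s|\to\infty$ in $\operatorname{Re}s\ge-\kappa$, the operator $s(s-\mathcal A)^{-1}$ tends strongly to the identity. Hence $\|\phi/\Phi\|\to0$, which gives (A2).

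For (A3), take $r=0$ and $d=0$. The Laplace transform of (1) gives $\hat y=s\hat z\,\phi(\cdot,s)-g$, where

$$
g''+(c-s)g=y_0,\qquad g(0)=0,\qquad g'(0)=z_0 .
$$

The boundary condition at $x=L$ becomes

$$
\Delta(s)\hat z(s)=g(L)-e^{-Ds}\int_{[0,h]}e^{-s\theta}\langle K(\theta),g\rangle\,dm(\theta).
$$

By the assumed decay and analytic continuation, this holds for $\operatorname{Re}s\ge-\kappa$. If $\Delta$ vanished at such a point, the right-hand side would vanish there for all initial data. By linearity and density, it would vanish for every complex $g\in H^2$ with $g(0)=0$. This implies $|g(L)|\le C\|g\|$, which fails for $g=(x/L)^n$ with $n$ large. ∎

### C. Reduction to a feedback of the tracking error

The next lemma reflects the fact that $y_x(t,0)$ is a flat output [20]. Its proof uses the classical device of an infinite convolution; see [21, Sec. 1.3].

**Lemma 2.** *Suppose that an $(a,H)$-admissible function exists and that $D+h>H$. Then there is a real $k\in C_c^\infty(0,h)$ such that*

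$$
s\Phi(s)-e^{-Ds}\hat k(s)\neq0\qquad\text{for }\operatorname{Re}s\ge-\kappa.\tag{8}
$$

**Proof.** Let $G$ be admissible. Put $\varepsilon_j=j^{-3/2}$ and $\delta_J=\sum_{j>J}\varepsilon_j$, and note that $\sum_je^{\varepsilon_jp_j}<\infty$. For large $J$, let $\nu_J$ be the convolution of all the measures $|p_j|e^{p_jt}\mathbf 1_{[0,\varepsilon_j]}(t)\,dt$ with $j>J$. This positive measure is supported in $[0,\delta_J]$. Its mass is at most one and tends to one as $J\to\infty$. Moreover,

$$
\hat\nu_J(s)=\prod_{j>J}\frac{1-e^{\varepsilon_j(p_j-s)}}{1+s/|p_j|}.
$$

By (6), $|a\hat\nu_J|\le C_J|a_J|$ on $\mathbb C_+$. Thus (A2) gives

$$
|G(s)\hat\nu_J(s)|\le C_J(1+|s|)^{J+1}e^{-D\operatorname{Re}s},\qquad s\in\mathbb C_+ .
$$

In the left half-plane, $e^{(H+\delta_J)s}G(s)\hat\nu_J(s)/(1-s)^{J+1}$ has type zero. It is bounded on the imaginary axis, hence in that half-plane. By the Paley–Wiener–Schwartz theorem [21, Thm. 7.3.1], these two bounds mean that $G\hat\nu_J$ is the Laplace transform of a real distribution supported in $[D,H+\delta_J]$.

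Convolve this distribution with a probability density $\varrho_J\in C_c^\infty(0,\delta_J)$. For large $J$, we obtain $g\in C_c^\infty(D,D+h)$ with

$$
a-\hat g=(a-G)\Big(1+\frac{G}{a-G}\,(1-\hat\nu_J\hat\varrho_J)\Big).
$$

On $\mathbb C_+$, the quotient $G/(a-G)$ is continuous and vanishes at infinity. The factor $1-\hat\nu_J\hat\varrho_J$ is bounded by $2$ and tends to zero locally uniformly. Hence $a-\hat g$ has no zero in $\mathbb C_+$ for large $J$. The kernel $k(\theta)=e^{-\kappa(D+\theta)}g(D+\theta)$ satisfies $e^{-Ds}\hat k(s)=\hat g(s+\kappa)$, and (8) follows. ∎

## III. Equilibria and dynamics of the deviations

In this section, the law is (2) and $k$ satisfies (8). In particular, $\hat k(0)\ne0$.

### A. Equilibria

Given nominal values $r_e\in\mathbb R$ and $d_e\in L^2(0,L)$, the unique equilibrium is determined by

$$
y_e''+cy_e+d_e=0,\quad y_e(0)=0,\quad y_e'(0)=r_e,\qquad u_e=y_e(L),\qquad z_e=u_e/\hat k(0).
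$$

### B. Deviations

Let $\tilde z=z-z_e$, so that $\tilde z=-z_e$ at negative times. The function $v(t)=u(t-D)-u_e$ satisfies

$$
v(t)=\int_0^hk(\theta)\tilde z(t-D-\theta)\,d\theta,\qquad \dot v(t)=\int_0^hk'(\theta)\tilde z(t-D-\theta)\,d\theta .
$$

Then $w=y-y_e-\frac xLv$ has initial value in $H_0^1$ and solves

$$
\dot w=\mathcal Aw+f,\qquad f=\frac xL(cv-\dot v)+d-d_e .\tag{9}
$$

For $\kappa_1>0$, we measure the data by

$$
\begin{aligned}
\mathcal N(t)={}&e^{-\kappa_1t}\big(\|y_0-y_e\|_{H^1}+|z_0-z_e|+|z_e|\big)\\
&+\sup_{0\le\tau\le t}e^{-\kappa_1(t-\tau)}\big(|r(\tau)-r_e|+\|d(\tau)-d_e\|\big).
\end{aligned}\tag{10}
$$

The term $|z_e|$ is the deviation of the initially empty memory. Note that $\mathcal N(\tau)\le e^{\kappa_1(t-\tau)}\mathcal N(t)$ for $0\le\tau\le t$.

**Lemma 3.** *Under (8), there are $\kappa_1>\kappa$ and $C>0$, independent of the data and of $(r_e,d_e)$, such that*

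$$
\|w(t)\|+|\tilde z(t)|+|u(t)-u_e|+|v(t)|+\|f(t)\|\le C\mathcal N(t),\qquad t\ge0.
$$

*In particular, the law (2) achieves the rate $\kappa$.*

**Proof.** We remove the unbounded trace by a variant of the change of variable in [4]. Fix $\lambda>\lambda_1$ and let $\mathcal Bg=((\lambda-\mathcal A)^{-1}g)'(0)$, a bounded functional on $L^2$. Then $\zeta=\tilde z+\mathcal Bw$ satisfies

$$
\dot\zeta=\lambda\mathcal Bw+\mathcal Bf+v/L-(r-r_e).
$$

Let $X=(w,\zeta)$, and let $X_t$ be its segment over $[t-D-h,t]$. For $t\ge D+h$, $X$ is a mild solution of

$$
\dot X=\operatorname{diag}(\mathcal A,0)X+\mathcal LX_t+\Gamma(t).
$$

Here $\mathcal L$ is bounded from $C([-D-h,0];L^2\times\mathbb R)$ to $L^2\times\mathbb R$, and $\|\Gamma\|\le C(|r-r_e|+\|d-d_e\|)$.

The operator $\operatorname{diag}(\mathcal A,0)$ generates a compact semigroup. By [22], the solution semigroup $S(t)$ of the homogeneous equation is then compact for $t>D+h$. Consequently, its growth bound is the largest real part of an exponent $s$ for which a nonzero solution $e^{st}X^0$ exists.

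In the original variables, such a solution has the form $e^{st}Z\,(s\phi(\cdot,s),1)$ with $Z\ne0$. Its boundary condition is $s\Phi(s)=e^{-Ds}\hat k(s)$. By (8), there are thus $\kappa_2>\kappa_1>\kappa$ with $\|S(t)\|\le Ce^{-\kappa_2t}$.

Gronwall's inequality gives $\|X(t)\|\le C\mathcal N(t)$ on $[0,D+h]$. It also gives

$$
\|X_{t+\tau}-S(\tau)X_t\|\le C\sup_{[t,t+\tau]}\|\Gamma\|,\qquad t\ge D+h,\quad 0\le\tau\le1 .
$$

Iterating over unit intervals and summing a geometric series, we get $\|X(t)\|\le C\mathcal N(t)$ for all $t$. The other bounds follow from the formulas for $\zeta$, $u$, $v$ and $f$. ∎

## IV. Stability analysis

### A. Main result

**Theorem 1.** *For every $c\in L^\infty(0,L)$, $D>0$ and $\kappa\ge0$,*

$$
\mu(D,\kappa)\ \le\ D+h^*(D,\kappa)\ \le\ \mu(D,\kappa)+\pi D .\tag{11}
$$

The number $\mu$ can be estimated by a finite matrix. Suppose that some $p_j$ is positive. Let $\mu_0$ be the largest eigenvalue of the matrix

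$$
W_{ij}=2\int_{-D/2}^{D/2}\sinh(p_it)\sinh(p_jt)\,dt,
$$

indexed by the $i,j\ge0$ with $p_i,p_j>0$. Let $S_\pm=\sum_{\pm p_j>0}1/|p_j|$.

**Corollary 1.** *If some $p_j$ is positive, then*

$$
\mu_0-2S_--D\ \le\ h^*(D,\kappa)\ \le\ \mu_0+2S_++(\pi-1)D .\tag{12}
$$

*If $\lambda_1>0$ and $\kappa$ is fixed, then*

$$
h^*(D,\kappa)\sim\frac{e^{(\lambda_1+\kappa)D}}{2(\lambda_1+\kappa)}\qquad(D\to+\infty).\tag{13}
$$

*For every fixed $c$ and $D$, whether or not the plant is stable,*

$$
h^*(D,\kappa)\sim\big(1+\operatorname{Tr}e^{D\mathcal A}\big)\frac{e^{\kappa D}}{2\kappa}\qquad(\kappa\to+\infty).\tag{14}
$$

### B. Preliminary lemmas for the proof of Theorem 1

We begin with the obstruction. Stability bounds the derivative of the phase of $P-G$ from below. The delay allows us to compute its averages against functions on $(0,D)$ without knowing the controller.

**Lemma 4.** *If a $(P,H)$-admissible function exists, then $H\ge\mu[P]$.*

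**Proof.** Let $G$ be admissible. Replacing $P$ and $G$ by $P(\cdot+\delta)$ and $G(\cdot+\delta)$, with $\delta>0$, preserves admissibility. By (7), it changes $\mu[P]$ by $o(1)$ as $\delta\to0$. We may therefore assume that $P$ has no zero on the imaginary axis and that (A2) holds in $\operatorname{Re}s\ge-\delta$.

By (A2) and (A3), $E=P-G$ is bounded away from zero on $\mathbb C_+$. By (A1), the function

$$
\Theta(s)=e^{-Hs}E(-s)/E(s)
$$

has type zero there. It has modulus one on the imaginary axis, so $|\Theta|\le1$ on $\mathbb C_+$. The derivative of $\log|\Theta|$ with respect to $\operatorname{Re}s$ is thus nonpositive on the axis. With $F=E/P$, this says

$$
0\le H+2\operatorname{Re}\frac{E'}{E}(i\omega)=H-\sum_p\frac{2p}{\omega^2+p^2}+2\operatorname{Re}\frac{F'}{F}(i\omega),\tag{15}
$$

where the series over the zeros of $P$ converges uniformly.

Take a real $f\in C_c^\infty(0,D)$ and put $Q_p=\iint e^{p|t-\tau|}f(t)f(\tau)\,dt\,d\tau$. Multiply (15) by $|\hat f(i\omega)|^2/(2\pi)$ and integrate. By Plancherel's identity, the term $-2p/(\omega^2+p^2)$ contributes $Q_p$ if $\operatorname{Re}p<0$, and $-Q_{-p}$ if $\operatorname{Re}p>0$.

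For large $|s|$ in $\mathbb C_+$, (A2) and Cauchy's estimate give $F'/F=O(e^{-D\operatorname{Re}s})$. On the other hand, $\hat f(s)\hat f(-s)=O(|s|^{-2}e^{D\operatorname{Re}s})$. We may thus close the contour to the right. There $F$ has no zero, and its poles are the zeros of $P$, with the same multiplicities. Hence

$$
\frac1{\pi}\int_{\mathbb R}\frac{F'}{F}(i\omega)\,|\hat f(i\omega)|^2\,d\omega
=2\sum_{\operatorname{Re}p>0}\hat f(p)\hat f(-p)=\sum_{\operatorname{Re}p>0}(Q_p+Q_{-p}).
$$

Adding the contributions gives $H\|f\|^2+\sum_pQ_p\ge0$. The claim follows by density. ∎

For the converse, positivity provides a density of poles on the imaginary axis. This density must be replaced by unit point masses without changing its Fourier transform on $(-D,D)$. The rounding is what costs $\pi D$.

**Lemma 5.** *Let $P$ be a monic real polynomial of degree $n\ge1$, and let $H>\mu[P]+\pi D$. There is a real entire function $G$ such that*

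$$
|G(s)|\le C(1+|s|)^n\max\big(e^{-D\operatorname{Re}s},e^{-H\operatorname{Re}s}\big),\qquad s\in\mathbb C,\tag{16}
$$

*and such that $|P(s)-G(s)|/(1+|s|)^n$ is bounded away from zero in each half-plane $\operatorname{Re}s\ge\delta>0$.*

**Proof.** Write $H=H_0+\pi D_1$ with $H_0>\mu[P]$ and $D_1>D$. Lemma 7 in the Appendix provides a real, even, compactly supported function $q$, smooth on $[0,\infty)$ and equal to $\vartheta_P$ on $[-D,D]$, such that

$$
0<\sigma_0\le\sigma:=\frac{H_0+\mathcal Fq}{2\pi}\le\sigma_1
$$

for some constants $\sigma_0,\sigma_1$.

*Step 1: a bounded substitute for the derivative.* Following the classical proof of Bernstein's inequality [19, Ch. 11], define

$$
(Rb)(\omega)=\frac{4D_1}{\pi^2}\sum_{l\in\mathbb Z}\frac{(-1)^l}{(2l+1)^2}\,b\Big(\omega+\frac{(2l+1)\pi}{2D_1}\Big).
$$

This is the convolution with an odd measure of total variation $D_1$. So $R$ maps odd functions to even ones, has norm at most $D_1$ on $L^1$ and $L^\infty$, and satisfies $\int gRb=-\int bRg$.

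The identity $\sum_{l\ge0}(-1)^l(2l+1)^{-2}\sin((2l+1)x)=\pi x/4$ holds for $|x|\le\pi/2$. It shows that $R$ multiplies $e^{i\omega t}$ by $it$ when $|t|\le D_1$. Therefore

$$
Rg=g'\quad\text{whenever }g=\mathcal Fv\text{ with }v\in L^1\text{ supported in }[-D_1,D_1].\tag{17}
$$

*Step 2: choice of the poles.* Let $\mathcal K$ be the set of odd functions $\Psi:\mathbb R\to\mathbb R$ whose difference quotients lie in $[\sigma_0,\sigma_1+D_1]$. It is convex, and compact for locally uniform convergence. For $\Psi\in\mathcal K$, put

$$
b_\Psi=\lfloor\Psi+\tfrac12\rfloor-\Psi,\qquad(\mathcal T\Psi)(\omega)=\int_0^\omega\Big(\sigma+\frac{D_1}2-Rb_\Psi\Big).
$$

The function $b_\Psi$ is odd almost everywhere and $|b_\Psi|\le1/2$. Hence $\mathcal T$ maps $\mathcal K$ into itself.

If $\Psi_i\to\Psi$ in $\mathcal K$, then $b_{\Psi_i}\to b_\Psi$ outside the discrete set $\Psi^{-1}(\mathbb Z+\frac12)$. By dominated convergence, $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point $\Psi$, and we write $b=b_\Psi$.

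For $l\ge1$, define $\omega_l$ by $\Psi(\omega_l)=l-\frac12$. Then $\omega_l\ge(l-\frac12)/(\sigma_1+D_1)$. Differentiating $\lfloor\Psi+\frac12\rfloor=\Psi+b$ yields the identity of measures

$$
\sum_{l\ge1}(\delta_{\omega_l}+\delta_{-\omega_l})=\frac{H+\mathcal Fq}{2\pi}+b'-Rb .\tag{18}
$$

*Step 3: the rounding error.* For a function $v$ on $\mathbb R_+$, put

$$
g_v(\omega)=\int_0^\infty v(t)\cos(\omega t)\,dt,\qquad\Lambda(v)=\int_{\mathbb R}b\,(Rg_v-g_v')\,d\omega .
$$

Let $\operatorname{Re}s>0$ and $v(t)=e^{-st}$, so that $g_v(\omega)=s/(s^2+\omega^2)$. Integrating this function against (18) gives

$$
\sum_{l\ge1}\frac{2s}{s^2+\omega_l^2}=\frac H2+\hat q(s)+\Lambda(e^{-st}).\tag{19}
$$

Let $\chi$ be real and smooth, equal to $0$ near $[0,D]$ and to $1$ on $[D_1,\infty)$. By (17), $\Lambda(e^{-st})=\Lambda(\chi e^{-st})$.

For $v$ vanishing near $0$ and extended by zero, and for every real $\eta$,

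$$
|\Lambda(e^{-i\eta t}v)|\le\tfrac12\big(D_1\|\mathcal Fv\|_{L^1}+\|(\mathcal Fv)'\|_{L^1}\big)\le C\big(\|v\|_{H^1}+\|tv\|_{H^1}\big),
$$

because the modulation only translates $\mathcal Fv$. It follows that $\ell(s)=-\Lambda(\chi(t)t^{-1}e^{-st})$ is holomorphic in $\operatorname{Re}s>0$ and satisfies

$$
\ell'(s)=\Lambda(e^{-st}),\qquad|\ell(s)|\le C_\delta e^{-D\operatorname{Re}s}\quad\text{for }\operatorname{Re}s\ge\delta>0.\tag{20}
$$

*Step 4: the characteristic function.* The product $e^{-Hs/2}\prod_{l\ge1}(1+s^2/\omega_l^2)$ is a real entire function. By (19) and (20), its logarithmic derivative in $\operatorname{Re}s>0$ is $\hat q+\ell'$. Some real multiple $E$ of this product therefore satisfies

$$
E(s)=s^n\exp\Big(\ell(s)+\int_0^\infty e^{-st}\,\frac{n-q(t)}t\,dt\Big),\qquad\operatorname{Re}s>0 .
$$

Since $q(0)=n$, the function $(n-q(t))/t$ is bounded. Hence $|E(s)|/|s|^n$ lies between two positive constants in each half-plane $\operatorname{Re}s\ge\delta>0$.

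For large $\operatorname{Re}s$, Frullani's integral gives

$$
P(s)=s^n\exp\Big(\int_0^\infty e^{-st}\,\frac{n-\vartheta_P(t)}t\,dt\Big).
$$

As $q=\vartheta_P$ on $[0,D]$, we obtain $E/P=1+O(e^{-D\operatorname{Re}s})$, uniformly in some right half-plane. So $G=P-E$ satisfies (16) for $\operatorname{Re}s\ge1$.

Finally, $e^{Hs/2}E(s)$ is even, which gives (16) for $\operatorname{Re}s\le-1$. By the product formula, its modulus increases with $|\operatorname{Re}s|$ on each horizontal line. This gives (16) in the remaining strip. ∎

The function $G$ just obtained is as large as $P$ at high frequencies, so it is not admissible. We damp it by a change of variable that preserves the right half-plane.

**Lemma 6.** *Let $P$ be a monic real polynomial of degree $n\ge1$, and let $H'>H\ge D$. Suppose that a real entire function $G$ satisfies (16), and that $|P-G|\ge\gamma(1+|s|)^n$ on $\mathbb C_+$ for some $\gamma>0$. Then there is a real $g\in L^1(D,H')$ such that $\hat g$ is $(P,H')$-admissible.*

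**Proof.** For $M\ge1$ and $\operatorname{Re}s>-M$, put

$$
\eta(s)=\frac{n+2}D\log\Big(1+\frac sM\Big),\qquad G_M(s)=G(s+\eta(s)).
$$

We have $\operatorname{Re}\eta\ge0$ on $\mathbb C_+$, and $|\eta(s)|\le C|s|/M$ for $\operatorname{Re}s\ge-M/2$. For large $M$ and all $s\in\mathbb C_+$, it follows that

$$
|P(s)-G_M(s)|\ge|(P-G)(s+\eta)|-|P(s+\eta)-P(s)|\ge\frac\gamma2(1+|s|)^n .
$$

For $\operatorname{Re}s\ge-M/2$, we have $|1+s/M|\ge1/2$ and $1+|s|\le3M|1+s/M|$. In that half-plane, (16) therefore gives

$$
|G_M(s)|\le CM^n|1+s/M|^{-2}\max\big(e^{-D\operatorname{Re}s},e^{-H\operatorname{Re}s}\big),
$$

with $C$ independent of $M$.

Let $g_M$ be the inverse Laplace transform of $G_M$, which is real. Moving the line of integration to the right shows that $g_M(t)=0$ for $t<D$. Moving it to $\operatorname{Re}s=-M/2$ gives

$$
|g_M(t)|\le CM^{n+1}e^{-M(t-H)/2}.
$$

Choose $M$ so large that $\int_{H'}^\infty|g_M|<\gamma/2$, and let $g$ be the restriction of $g_M$ to $(D,H')$. Then (A3) holds. Conditions (A1) and (A2) follow from the support of $g$. ∎

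### C. End of the proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The lower bound follows from Lemmas 1 and 4.

For the upper bound, let $D+h>\mu(D,\kappa)+\pi D$, and choose $H,H'$ with

$$
\mu(D,\kappa)+\pi D<H<H'<D+h .
$$

By (7), for $N$ large and $\delta>0$ small, the polynomial $P=a_N(\cdot-\delta)$ satisfies $\mu[P]+\pi D<H$. Let $G$ be given by Lemma 5. Then $a_N$ and $G(\cdot+\delta)$ satisfy the assumptions of Lemma 6, which yields an $(a_N,H')$-admissible function $\hat g$.

By (6), $a/a_N$ is entire, has type zero, and has no zero in $\mathbb C_+$. Hence $\hat g\,a/a_N$ is $(a,H')$-admissible. Lemmas 2 and 3 now provide a law (2) of length $h$ that achieves the rate $\kappa$. ∎

**Proof of Corollary 1.** Translate the interval in (4) to $(-D/2,D/2)$. For $p>0$,

$$
e^{p|t-\tau|}=2\cosh(pt)\cosh(p\tau)-2\sinh(pt)\sinh(p\tau)-e^{-p|t-\tau|},
$$

and the operator with kernel $e^{-p|t-\tau|}$ lies between $0$ and $2/p$. The operator with kernel $2\sum_{p_j>0}\sinh(p_jt)\sinh(p_j\tau)$ has largest eigenvalue $\mu_0$, with an odd eigenfunction.

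Discarding the nonnegative operators gives $\mu\le\mu_0+2S_+$. Testing with the odd eigenfunction cancels the hyperbolic cosines and the terms with $p_j=0$, and gives $\mu\ge\mu_0-2S_-$. Together with (11), this proves (12).

Next, $W_{jj}=\sinh(p_jD)/p_j-D$. If $\lambda_1>0$, then $p_1$ is strictly larger than all other $p_j$, and $W_{11}\le\mu_0\le\operatorname{tr}W$. This proves (13).

For (14), split the kernel in (4) at $|t-\tau|=D/2$. The inner part has norm $O(e^{\kappa D/2})$. The outer part only couples $(0,D/2)$ with $(D/2,D)$. The bottom of its spectrum is therefore $-\|U\|$, where $U$ is its off-diagonal block. After the substitution $t=x/\kappa$, $\tau=D-x'/\kappa$, the operator $\kappa e^{-\kappa D}U$ has the kernel

$$
e^{-x-x'}\,\vartheta\Big(D-\frac{x+x'}\kappa\Big)\mathbf 1_{\{x+x'<\kappa D/2\}},\qquad x,x'>0 .
$$

This kernel converges in $L^2(\mathbb R_+^2)$ to $\vartheta(D)e^{-x-x'}$, whose operator norm is $\vartheta(D)/2$. We conclude with (11). ∎

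**Remark 1 (accuracy of the bounds).** No fixed positive multiple of $D$ can be added to the lower bound in (11). To see this, let $\kappa=0$, $\lambda_2<0<\lambda_1$ and $\lambda_1D<2$, which is the PID range of [11]. Choose $\beta\in(0,1)$ with $\beta>\lambda_1D-1$, and set

$$
E_\tau(s)=s-\lambda_1+e^{-\tau s}(\beta s+\lambda_1),\qquad0\le\tau\le D .
$$

The only imaginary zero of $E_\tau$ is a simple zero at the origin, and its zeros in $\mathbb C_+$ are bounded uniformly in $\tau$. By continuation from $\tau=0$, $E_D(s)/s$ has no zero in $\mathbb C_+$.

For small $\varepsilon>0$, the two small zeros of $sE_D(s)+e^{-Ds}(\varepsilon s+\varepsilon^2)$ have negative real parts, since $E_D'(0)>0$. This function can thus serve as $P-G$ in Lemma 6, with $P=a_1$ and $H=D$. Concluding as in Theorem 1, we get $h^*=0$.

On the other hand, $t-D/2$ is an eigenfunction of the kernel $e^{2|t-\tau|/D}$ with eigenvalue $-D$. Take $c$ constant, and let $\lambda_1\downarrow0$ and $\lambda_1D\uparrow2$. Then $S_-$ stays bounded, so $\mu\ge(1-o(1))D$, while $D+h^*=D$.

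As for the upper bound, $\pi$ cannot be replaced by a number below $1$, because $\mu(D,0)=0$ for a stable plant. ∘

**Remark 2 (finite-dimensional plants).** Consider a controllable single-input system $\dot X=AX+Bv(t-D)$ with the laws $v(t)=\int_{[0,h]}K(\theta)X(t-\theta)\,dm(\theta)$. Its characteristic function is $P-G$, where $P=\det(sI-A)$ and

$$
G(s)=\int_{[0,h]}e^{-(D+\theta)s}K(\theta)\operatorname{adj}(sI-A)B\,dm(\theta).
$$

Lemma 4 applies to every stabilizing law. Conversely, there is a row $K_0$ with $K_0\operatorname{adj}(sI-A)B=1$, and Lemmas 5 and 6 give a stabilizing kernel $g(D+\theta)K_0$. So the shortest stabilizing window satisfies (11), with the kernel $\operatorname{tr}e^{|t|A}$.

This covers the truncated models of [2] and [4]. The arXiv version of [2] expresses the predictor in two ways: as a series involving the whole past of the state (Lemma 3 there), and as an integral over $(t-D,t)$ (Lemma 4 there). When $\lambda_1>0$ and $D$ is large, no stabilizing law of the second form exists, so that expression cannot hold for all times. The stabilization theorems of [2] and [4] concern the predictor itself and are not contradicted. ∘

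## V. Setpoint tracking analysis

We now show that the tracking error alone suffices for every window longer than the best full-state window.

**Theorem 2.** *Let $\kappa\ge0$ and $h>h^*(D,\kappa)$. There exist $k\in C_c^\infty(0,h)$, $\kappa_1>\kappa$ and $C>0$ with the following property. For all $y_0\in H_0^1$ and $z_0\in\mathbb R$, all continuous $r$ and $d$, and all $(r_e,d_e)$, the solution of (1)–(2) satisfies, for $t>0$,*

$$
|u(t)-u_e|+|z(t)-z_e|+\|y(t)-y_e\|_{H^1}\le C\mathcal N(t),\tag{21}
$$

$$
|y_x(t,0)-r(t)|\le C(1+t^{-1/4})\,\mathcal N(t),\tag{22}
$$

*where $\mathcal N$ is given by (10). In particular, the infimum of the feasible lengths is the same for the classes (2) and (5).*

Since $\mathcal N(t)\to0$ for convergent inputs, we obtain the setpoint regulation.

**Corollary 2.** *For the law of Theorem 2, if $r(t)\to r_e$ and $d(t)\to d_e$ in $L^2$, then $y(t)\to y_e$ in $H^1$ and $y_x(t,0)\to r_e$.*

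In contrast with the tracking estimate of [4], no time derivative of $d$ is involved.

**Proof of Theorem 2.** Some law (5) of length less than $h$ achieves the rate $\kappa$. Lemmas 1 and 2 give a kernel $k$ satisfying (8), so Lemma 3 applies. It remains to estimate $w$ in stronger norms.

For $0<t\le1$, the spectral theorem and the inequality $|g'(0)|^2\le C\|g\|_{H^1}\|g\|_{H^2}$ give

$$
\|e^{t\mathcal A}g\|_{H^1}\le Ct^{-1/2}\|g\|,\qquad|(e^{t\mathcal A}g)'(0)|\le Ct^{-3/4}\|g\| .
$$

For $g\in H_0^1$, the right-hand sides may be replaced by $C\|g\|_{H^1}$ and $Ct^{-1/4}\|g\|_{H^1}$, respectively.

Apply Duhamel's formula to (9) on $[\max(0,t-1),t]$. The singularities $t^{-1/2}$ and $t^{-3/4}$ are integrable, so Lemma 3 yields

$$
\|w(t)\|_{H^1}\le C\mathcal N(t),\qquad|w_x(t,0)|\le C(1+t^{-1/4})\mathcal N(t).
$$

Estimates (21) and (22) follow from $y-y_e=w+\frac xLv$ and

$$
y_x(t,0)-r(t)=w_x(t,0)+v(t)/L-(r(t)-r_e).
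$$

The last assertion holds because every law (2) is a law (5). ∎

## VI. Numerical illustration

We evaluate (12) for the plant used in [4], namely $c=1.25$ and $L=2\pi$, with $\kappa=0$. Its eigenvalues are $\lambda_j=(5-j^2)/4$, and the positive ones are $1$ and $1/4$. Hence $S_+=5$ and $S_-=4\sum_{j\ge3}(j^2-5)^{-1}<2.34$. The entries of $W$ are

$$
W_{11}=\sinh D-D,\qquad W_{22}=4\sinh\frac D4-D,\qquad W_{12}=\frac85\sinh\frac{5D}8-\frac83\sinh\frac{3D}8 .
$$

The table lists the resulting bounds, rounded outwards. They come from these formulas and not from a simulation.

| $D$ (s) | $\mu_0$ | Lower bound on $h^*$ (s) | Upper bound on $h^*$ (s) |
|---|---|---|---|
| 5 | 70.6 | 60 | 92 |
| 7 | 545.1 | 533 | 571 |
| 10 | 11014.9 | 11000 | 11047 |

For $D=10$ s, the predictor of [4] stores ten seconds of its auxiliary input. Every stabilizing law (5) must store more than three hours of measurements. The bounds determine this duration to within half a percent.

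## VII. Conclusion

The predictor and the state measurement in the PI design of [4] can both be replaced by one moving average of the integrated tracking error. Among the linear time-invariant laws (5), the shortest window is given by the heat trace up to an interval of length $\pi D$. It is exponential in the delay for unstable plants, and exponential in the prescribed decay rate for all plants.

Three questions remain open. First, the best constant in the upper bound of (11) is only known to lie in $[1,\pi]$. Second, the kernel comes from a fixed point theorem, and we give neither an algorithm nor a bound on its size. Third, the lower bound does not cover nonlinear or time-varying laws, or controllers with additional internal states.

## Appendix: An extension lemma

The following lemma is a version of Krein's extension theorem [23]. We derive it from the Boas–Kac theorem [24], which states that a continuous positive definite function vanishing for $|t|\ge D$ has the form $\int f(t+\tau)\overline{f(\tau)}\,d\tau$ for some $f\in L^2(\mathbb R)$ supported in $[0,D]$.

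**Lemma 7.** *Let $P$ be a real polynomial and $H_0>\mu[P]$. There is a real, even, compactly supported function $q$, smooth on $[0,\infty)$ and equal to $\vartheta_P$ on $[-D,D]$, such that $\inf_{\mathbb R}(H_0+\mathcal Fq)>0$.*

**Proof.** Let $q_0$ be the product of $\vartheta_P$ with a smooth even cutoff equal to one on $[-D,D]$. Let $\mathcal V$ be the space of real even test functions supported in $\{|t|>D\}$. We work in the Banach space of real even continuous functions vanishing at infinity. We must show that the affine set $\mathcal F(q_0+\mathcal V)$ meets the open convex set $\mathcal O=\{g:\inf g>-H_0\}$, which contains zero.

Suppose not. The Hahn–Banach theorem gives a nonzero finite even measure $\nu$ such that

$$
\int\mathcal F(q_0+v)\,d\nu\le\int g\,d\nu,\qquad v\in\mathcal V,\quad g\in\mathcal O .
$$

Varying $g$ shows that $\nu\ge0$ and $\int\mathcal Fq_0\,d\nu\le-H_0\,\nu(\mathbb R)$. Varying $v$ shows that $\rho(t)=\int e^{i\omega t}\,d\nu(\omega)$ vanishes for $|t|\ge D$.

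Let $f$ be given by the Boas–Kac theorem for $\rho$. Then $\|f\|^2=\nu(\mathbb R)>0$, and

$$
\iint\vartheta_P(t-\tau)f(t)\overline{f(\tau)}\,dt\,d\tau=\int q_0\rho\,dt=\int\mathcal Fq_0\,d\nu\le-H_0\|f\|^2 .
$$

Splitting $f$ into its real and imaginary parts, we obtain $\mu[P]\ge H_0$, a contradiction. ∎
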